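# The Delay Margin of Distributed Quality-Lifetime Maximization in Wireless Video Sensor Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gürses, Lin and Boutaba gave step sizes for which their proximal price algorithm for quality-lifetime control converges when no message is delayed. We extend their theorem, with the same updates, to fixed heterogeneous delays. The setting is a feasible, linearly constrained problem with separable convex costs on bounded intervals. Each proximal variable has a relaxation step $\beta\in(0,1]$ and an *effective delay* $H$, the supremum of alternating sums of round-trip delays along walks in the constraint graph. If $\beta H<1$ for every variable, an explicit condition on the price steps gives convergence from every initial state. The rate is linear for piecewise linear-quadratic costs. If $\beta H>1$ for some variable, then every choice of price steps fails on some problem with arbitrarily small, possibly signed, coefficients. When each variable has a single round-trip time $T$, a guarantee based on coefficient bounds exists if and only if $\beta T<1$ for every variable. Without delays our condition is weaker than the original one.**

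## I. Introduction

A wireless video sensor network (WVSN) pays for picture quality with battery life. Gürses, Lin and Boutaba [1] balance the two by pricing the energy of each node and the airtime of each group of interfering links. Sources answer the prices with encoder powers and route rates, and the sink answers with a lifetime target. Their main result [1, Prop. 6] gives step sizes under which this exchange converges. It assumes that every price and rate crosses the network within one time slot, and it gives no rate of convergence. In a multihop network these messages take different numbers of slots. The quality term is also linear, so its curvature cannot absorb the errors caused by old information.

The proximal iteration used in [1] goes back to Lin and Shroff [2]. Without relaxation or the sink term it is a case of the primal-dual fixed-point method, which converges when the normalized product of the step sizes is below 1 [3]. That constant has been raised to 4/3 for related methods [4], and linear convergence on linear programs is proved in [5]. These results assume no delay. Global convergence under bounded delays is proved in [6], [7] under strong convexity. Merely convex problems are treated in [8] with randomly activated agents, and in [9] with a coordinated projection in every iteration. For multipath price algorithms with heterogeneous round-trip times, [10], [11] give decentralized conditions for local stability of strictly concave approximations. We know of no result that covers the algorithm of [1] globally under heterogeneous delays, or that identifies the delay patterns it tolerates.

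We address both questions for fixed delays. Prop. 6 below gives global convergence under an explicit step-size condition, with a linear rate for the problem of [1]. It contains [1, Prop. 6] as a special case. Prop. 11 shows that its restriction on the relaxation steps is sharp, apart from a boundary case, for guarantees that depend only on bounds on the constraint coefficients. The deciding quantity can be much larger than the largest delay: one delay of a single slot can make it infinite.

The proof uses three known ideas. These are the passivity view of flow control [12], multipliers of Popov type [13], and the relation between forward and backward delays used in linear stability analysis [14]. The new step is to give each resource its own multiplier, chosen so that all delays seen by one variable agree to first order.

Sec. II describes the problem and the delay model. Sec. III gives the algorithm and its convergence analysis. Sec. IV proves the converse results, and Sec. V concludes.

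## II. System Architecture

### A. Quality-Lifetime Maximization Problem

Let $\mathbf p$ be the encoder powers, $\mathbf x$ the route rates and $v$ the inverse lifetime, each confined to a bounded box. The problem of [1] is

$$\min\ \frac{v^2}{2\theta}-\mathbf c_p^T\mathbf p-c_x\mathbf 1^T\mathbf x\quad\text{s.t.}\quad \mathbf{Ex}+\mathbf{Qp}\le \mathbf jv,\quad \mathbf{Gx}\le\boldsymbol\epsilon. \tag{1}$$

Here $\theta>0$ sets the trade-off, $\mathbf c_p$ and $c_x$ are marginal qualities, $\mathbf j>0$ holds the initial energies, and $\boldsymbol\epsilon$ holds the airtime budgets of the maximal cliques. The matrices $\mathbf E,\mathbf Q,\mathbf G$ are nonnegative.

We call nodes and cliques *resources*, $i\in\mathcal I$, and we call powers and rates *controls*, $k\in\mathcal K$. The sink has index $0$. With $z_0=v$ and $\mathcal K_0=\mathcal K\cup\{0\}$, we study the more general problem

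$$\min_{z_k\in Z_k}\ \frac{z_0^2}{2\theta}+\sum_{k\in\mathcal K}f_k(z_k)\quad\text{s.t.}\quad\sum_{k\in\mathcal K_0}M_{ik}z_k\le d_i,\quad i\in\mathcal I. \tag{2}$$

Each $f_k:\mathbb R\to\mathbb R$ is convex, each $Z_k$ is a compact interval, and the $M_{ik}$ are real. We assume that (2) is feasible. Its constraints are affine, so optimal prices $\lambda^*\ge0$ exist [15, Thm. 28.2]. An *optimal pair* $(z^*,\lambda^*)$ consists of optimal controls and optimal prices. The optimal value $v^*$ of $v$ is unique, by strict convexity.

### B. Delay Model

Let $\mathcal G$ be a bipartite graph on $\mathcal I\cup\mathcal K$ in which every control has a neighbor. For $k\in\mathcal K$ we require $M_{ik}=0$ unless $ik$ is an edge.

A value sent by $k$ reaches $i$ after $a_{ik}$ slots, and a price sent by $i$ reaches $k$ after $b_{ik}$ slots. Both are fixed nonnegative integers, and $T_{ik}=a_{ik}+b_{ik}$ is the round-trip delay. The sink is not a vertex of $\mathcal G$. Its fixed delays $a_{i0},b_{i0}$ are arbitrary.

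### C. Effective Delay

The *alternating sum* of a walk in $\mathcal G$ counts $+T_{ik}$ for each step from a control to a resource, and $-T_{ik}$ for each step from a resource to a control. The *effective delay* $H_k\in[0,\infty]$ is the supremum of the alternating sums of walks that start at $k$ and end at a resource. For example:

- If prices are collected by data packets and returned in acknowledgments, then $T_{ik}=T_k$ depends only on $k$, and $H_k=T_k$.
- On a path of $2n-1$ edges with delays $1,0,1,\dots,0,1$, the control at the end has $H_k=n$.
- If two routes share two cliques and exactly one of the four round-trip delays is nonzero, both routes have $H_k=\infty$.

## III. Distributed Quality-Lifetime Maximization Algorithm with Delays

In slot $t$, the price seen by $k\in\mathcal K_0$ and the excess load seen by $i$ are

$$q_k(t)=\sum_iM_{ik}\lambda_i(t-b_{ik}),\qquad \ell_i(t)=\sum_{k\in\mathcal K_0}M_{ik}z_k^0(t-a_{ik})-d_i,$$

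where $z_0^0=v$. Table I lists the updates. With zero delays they are those of [1].

**TABLE I. Quality-lifetime maximization with delayed messages**

| Step | Update in slot $t\ge0$ |
|---|---|
| Parameters | Price steps $\alpha_i>0$, proximal weights $V_k>0$, relaxation steps $\beta_k\in(0,1]$ |
| Initial state | Any $\hat z(0)$, $v(0)$ and earlier messages, with $\lambda(t)\ge0$ for $t\le0$ |
| A.1 (controls) | $z_k^0(t)=\arg\min_{z\in Z_k}\{f_k(z)+q_k(t)z+\frac{V_k}2(z-\hat z_k(t))^2\}$ |
| A.2 (resources) | $\lambda_i(t+1)=[\lambda_i(t)+\alpha_i\ell_i(t)]^+$ |
| A.3 (sink) | $v(t+1)=\arg\min_{v\in Z_0}\{v^2/(2\theta)+q_0(t+1)v\}$ |
| A.4 (controls) | Compute $z_k^1(t)$ as in A.1 with $q_k(t+1)$ in place of $q_k(t)$, and set $\hat z_k(t+1)=\hat z_k(t)+\beta_k(z_k^1(t)-\hat z_k(t))$ |

The analysis uses *slacks* $\sigma_i>0$ and numbers $h_k$ such that

$$T_{ik}+\sigma_i=h_k\ \text{ on every edge of }\mathcal G,\qquad \beta_kh_k<1\ \text{ for all }k\in\mathcal K. \tag{3}$$

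The algorithm does not use them. Given (3), define for $k\in\mathcal K$

$$\delta_k=\min\{\tfrac12,\,1-\beta_kh_k\},\qquad \gamma_{ik}=T_{ik}\big(\sigma_i+\tfrac12T_{ik}\big)+\big(\tfrac12-\sigma_i\big)^+,$$

and put $\gamma_{i0}=T_{i0}+1+|\sigma_i-\frac12|$. For $\xi\in\mathbb R_+^{\mathcal I}$ and $k\in\mathcal K_0$, let

$$S_k=\sum_i|M_{ik}|\xi_i,\qquad \Gamma_k=\sum_i\gamma_{ik}|M_{ik}|\xi_i.$$

The step-size condition will be stated through the quadratic form

$$W(\xi)=\frac\theta4\Gamma_0^2+\sum_{k\in\mathcal K}\frac1{V_k}\left[\frac{(S_k+\beta_k\Gamma_k)^2}{4\delta_k}+\frac{2h_k-1}4S_k^2+S_k\Gamma_k\right]. \tag{4}$$

Lemma 1 determines when (3) can be met. Lemmas 2–5 bound the parts of the feedback loop, and Prop. 6 combines them.

**Lemma 1** *In each connected component of $\mathcal G$, one of the following holds.*

1) *Some simple cycle has a nonzero alternating sum, and every control has $H_k=\infty$.*
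2) *There are numbers $\sigma_i^\circ\ge0$ with $T_{ik}+\sigma_i^\circ=H_k$ on all edges, and each $H_k$ is attained by a simple path.*

*Moreover, (3) has a solution if and only if $\beta_kH_k<1$ for all $k$.*

*Proof:* Solve $T_{ik}=h_k^\circ-\sigma_i^\circ$ along a spanning tree, and shift the solution so that $\min_i\sigma_i^\circ=0$. If another edge violates this equation, the cycle it closes has a nonzero alternating sum. A walk may traverse that cycle any number of times in either direction, which gives 1).

Otherwise every walk from $k$ to $i$ has alternating sum $h_k^\circ-\sigma_i^\circ$. Thus $H_k=h_k^\circ$, which gives 2).

If all $\beta_kH_k<1$, adding a small positive constant to every $\sigma_i^\circ$ and $h_k^\circ$ solves (3). Conversely, under (3) a walk from $k$ to $i$ has sum $h_k-\sigma_i$, so $H_k\le h_k$. ■

For Lemmas 2–5, assume (3) and fix an optimal pair. A tilde denotes the deviation from the value at that pair, and $\Delta u(t)=u(t+1)-u(t)$. Write

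$$y_k=z_k^0-z_k^*,\qquad y_0=\tilde v,\qquad w_k=\hat z_k-z_k^*,\qquad r_k=z_k^1-\hat z_k,$$

$$\pi_i(t)=\tilde\lambda_i(t)+(\sigma_i+\tfrac12)\Delta\lambda_i(t).$$

Thus $\pi_i$ is a linear extrapolation of the price deviation.

Let $\bar T$ be the largest round-trip delay, including those of the sink, and let $L=2\bar T+2$. Let $\rho(t)$ be the largest of $|\Delta\lambda_i|$, $|r_k|$, $|z_k^0-\hat z_k|$ and $|\tilde v|$ over the slots $t-L,\dots,t+L$. It does not depend on the optimal pair. Set

$$D(t)=\rho(t)+\|(\tilde\lambda(t),w(t))\|.$$

Within these slots, the deviations of $\lambda,\hat z,z^0,z^1,v$ are $O(D(t))$ and their changes are $O(\rho(t))$.

Fix $2L\le t_0<t_1$, and let $\sum_t$ run over $t_0\le t<t_1$. We write $X\lesssim Y$ when

$$X\le Y+C\big(D(t_0)^2+\rho(t_1)D(t_1)\big),$$

with $C$ independent of $t_0$, $t_1$ and the optimal pair. Terms of this size are called *negligible*.

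In the lemmas, $\xi_i$, $R_k$ and $R_0$ are the Euclidean norms of $\Delta\lambda_i$, $r_k$ and $\tilde v$ over $[t_0-L,t_1+L]$, and $S_k,\Gamma_k$ are evaluated at this $\xi$. The squares of these norms differ negligibly from the corresponding sums $\sum_t$.

Proximal maps are nonexpansive, so for $k\in\mathcal K$

$$|z_k^0-z_k^1|\le|\Delta q_k|/V_k,\qquad|\Delta y_k|\le\beta_k|r_k|+|\Delta q_k|/V_k. \tag{5}$$

Over $[t_0-\bar T-1,t_1]$, the norm of $\Delta q_k$ is at most $S_k$. Hence the norm of $\Delta y_k$ there is at most $Y_k$, where

$$Y_k=\beta_kR_k+S_k/V_k\quad(k\in\mathcal K),\qquad Y_0=2R_0.$$

**Lemma 2** *Every resource satisfies*

$$\frac{\tilde\lambda_i(t_1)^2}{2\alpha_i}+\frac{\sigma_i\xi_i^2}{\alpha_i}\lesssim\sum_t\pi_i\tilde\ell_i+(\tfrac12-\sigma_i)^+\,\xi_i\sum_{k\in\mathcal K_0}|M_{ik}|Y_k.$$

*Proof:* Drop the index $i$. Put $\eta=\sigma-\frac12$ and $n(t)=\ell(t)-\Delta\lambda(t)/\alpha$. Step A.2 gives $n(t)\le0$ and $n(t)\lambda(t+1)=0$. Optimality gives $\ell^*\le0$ and $\ell^*\lambda^*=0$. Therefore $\pi\tilde\ell=\pi\Delta\lambda/\alpha+\pi n+\pi|\ell^*|$, where

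$$\pi\Delta\lambda=\tfrac12\Delta(\tilde\lambda^2)+\sigma(\Delta\lambda)^2,\qquad \pi n\ge\eta\,n\Delta\lambda,\qquad \pi|\ell^*|=|\ell^*|\big(\lambda(t+1)+\eta\Delta\lambda\big).$$

The first identity, summed over $t$, supplies the left side of the lemma. It remains to bound the other two terms from below.

Suppose $\eta\ge0$. Then $\eta n\Delta\lambda=-\eta n(t)\lambda(t)\ge0$, and $\sum_t\pi|\ell^*|\ge-\eta|\ell^*|\lambda(t_0)$. The last quantity is negligible because

$$0\le|\ell^*|\lambda(t_0)\le\tilde\lambda(t_0)\big(n(t_0-1)-\ell^*\big)=O(D(t_0)^2).$$

Suppose $-\frac12<\eta<0$. Then $\lambda(t+1)+\eta\Delta\lambda$ is a convex combination of prices, so $\pi|\ell^*|\ge0$. Also $n(t-1)\Delta\lambda(t)=n(t-1)\lambda(t+1)\le0$. Hence

$$n(t)\Delta\lambda(t)\le\big(n(t)-n(t-1)\big)\Delta\lambda(t)\le\Delta\ell(t-1)\Delta\lambda(t)-\frac{(\Delta\lambda(t))^2-(\Delta\lambda(t-1))^2}{2\alpha}.$$

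The last term telescopes to a negligible one. The Cauchy–Schwarz inequality now gives $\sum_tn\Delta\lambda\lesssim\xi_i\sum_k|M_{ik}|Y_k$. ■

**Lemma 3** *Let $P_k(t)=\sum_iM_{ik}\pi_i(t+a_{ik})$. Then*

$$\sum_i\sum_t\pi_i\tilde\ell_i\lesssim\sum_{k\in\mathcal K_0}\sum_ty_kP_k-\sum_{k\in\mathcal K}\sum_ia_{ik}M_{ik}\tilde\lambda_i(t_1)w_k(t_1).$$

*Proof:* For $a=a_{ik}$, a shift of the index gives

$$\sum_t\pi_i(t)y_k(t-a)=\Big(\sum_t+\sum_{t=t_0-a}^{t_0-1}-\sum_{t=t_1-a}^{t_1-1}\Big)\pi_i(t+a)y_k(t).$$

The second sum is $O(D(t_0)^2)$. For $k\in\mathcal K$, the third is $a\tilde\lambda_i(t_1)w_k(t_1)+O(\rho(t_1)D(t_1))$. For $k=0$ the third is negligible, since $|y_0|\le\rho(t_1)$ there. Multiply by $M_{ik}$ and add. ■

**Lemma 4** *For $k\in\mathcal K$ and for the sink, respectively,*

1) $\displaystyle\sum_ty_kP_k\lesssim\sum_ty_k\big(\tilde q_k+(h_k+\tfrac12)\Delta q_k\big)+Y_k\sum_iT_{ik}(\sigma_i+\tfrac12T_{ik})|M_{ik}|\xi_i$,
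2) $\displaystyle\sum_ty_0P_0\lesssim-\frac{R_0^2}\theta+R_0\sum_i(T_{i0}+\sigma_i+\tfrac12)|M_{i0}|\xi_i$.

*Proof:* Fix $i,k$ with $M_{ik}\neq0$. Put $T=T_{ik}$ and $\nu(t)=\tilde\lambda_i(t-b_{ik})$. Then

$$\pi_i(t+a_{ik})=\nu(t)+\sum_{l=0}^Tc_l\,\Delta\nu(t+l), \tag{6}$$

where $c_l=1$ for $l<T$ and $c_T=\sigma_i+\frac12$. These weights are positive, and

$$\sum_lc_l=T+\sigma_i+\tfrac12,\qquad\sum_llc_l=T(\sigma_i+\tfrac12T).$$

For $k\in\mathcal K$, (3) makes the first sum equal to $h_k+\frac12$ for every neighbor $i$. Replacing $\Delta\nu(t+l)$ by $\Delta\nu(t)$ in (6) therefore turns $P_k$ into $\tilde q_k+(h_k+\frac12)\Delta q_k$. Up to negligible end terms, the error of one replacement satisfies

$$\sum_ty_k(t)\big(\Delta\nu(t+l)-\Delta\nu(t)\big)=\sum_t\big(y_k(t-l)-y_k(t)\big)\Delta\nu(t).$$

The right side has modulus at most $lY_k\xi_i$, and 1) follows.

For the sink, the optimality conditions of $v(t)$ and $v^*$ give $\tilde v\tilde q_0\le-\tilde v^2/\theta$. Applying Cauchy–Schwarz to the other terms of (6) gives 2). ■

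**Lemma 5** *For each $k\in\mathcal K$ there is $\varepsilon_k\in[0,S_k]$ such that*

$$\sum_ty_k\big(\tilde q_k+(h_k+\tfrac12)\Delta q_k\big)\lesssim-\frac{V_kw_k(t_1)^2}{2\beta_k}-V_k\delta_kR_k^2+R_k\varepsilon_k-\frac{\varepsilon_k^2}{2V_k}+\frac{2h_k+1}{4V_k}S_k^2.$$

*Proof:* Drop the index $k$ and set $u=\tilde q/V$. On $Z-z^*$ define

$$F(y')=\frac{f(z^*+y')-f(z^*)+q^*y'}V,\qquad\Phi(w,u)=\min_{y'}\big\{F(y')+uy'+\tfrac12(y'-w)^2\big\}.$$

Optimality gives $F\ge0=F(0)$. Let $\phi_0(t)=\Phi(w(t),u(t))$ and $\phi_1(t)=\Phi(w(t),u(t+1))$. The respective minimizers are $y$ and $x=w+r$. Write $\varsigma=y-x$.

Each of the two objectives exceeds its minimum by at least half the squared distance to its minimizer. Evaluating the first at $x$ gives $x\Delta u\le\phi_1-\phi_0-\frac12\varsigma^2$, and so

$$y\Delta u\le\phi_1-\phi_0+\tfrac12(\Delta u)^2.$$

Since $F\ge0$, we also have $uy\le\phi_0-\frac12(r+\varsigma)^2$. With $\eta=h-\frac12$ these combine to

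$$y\big(u+(h+\tfrac12)\Delta u\big)\le\phi_1+\eta(\phi_1-\phi_0)-\tfrac12(r+\varsigma)^2+\tfrac{2h+1}4(\Delta u)^2. \tag{7}$$

Evaluating both objectives at $0$ and using $\Delta w=\beta r$ gives

$$uy\le\phi_0\le\tfrac12(w^2-y^2),\qquad\phi_1\le B:=\tfrac12(w^2-x^2)=-\frac{\Delta(w^2)}{2\beta}-\frac{1-\beta}2r^2. \tag{8}$$

The Moreau envelope $\Phi(\cdot,u(t+1))$ is convex, with derivative $-r(t)$ at $w(t)$. This gives the first inequality below. Using $x(t)$ as a trial point gives the second:

$$\phi_1(t)-\beta r(t)^2\le\phi_0(t+1)\le\phi_1(t). \tag{9}$$

If $\eta\ge0$, then (9) bounds $\sum_t(\phi_1-\phi_0)$ by $\phi_0(t_1)-\phi_0(t_0)+\beta\sum_tr^2$. By (8), $\phi_0(t_1)-\phi_0(t_0)\lesssim0$.

If $\eta<0$, then (8) and (9) give $\phi_1+\eta(\phi_1-\phi_0)\le(1+\eta)B(t)-\eta B(t-1)$. Shifting the sum of $B$ by one slot changes it negligibly.

In both cases, therefore,

$$\sum_t\big[\phi_1+\eta(\phi_1-\phi_0)\big]\lesssim-\frac{w(t_1)^2}{2\beta}+\big(\beta\max\{h,\tfrac12\}-\tfrac12\big)\sum_tr^2.$$

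Insert this in the sum of (7). The total coefficient of $\sum_tr^2$ is $\beta\max\{h,\frac12\}-1\le-\delta$. Put $\varepsilon=V(\sum_t\varsigma^2)^{1/2}$, which is at most $S$ by (5). Bound $-\sum_tr\varsigma$ by $R\varepsilon/V$ and multiply by $V$. ■

**Proposition 6** *Suppose that $\beta_kH_k<1$ for every control, and let $\sigma,h$ be any solution of (3). If*

$$W(\xi)<\sum_i\frac{\sigma_i\xi_i^2}{\alpha_i}\qquad\text{for all nonzero }\xi\ge0, \tag{10}$$

*then from every initial state $(\hat z(t),\lambda(t))$ converges to an optimal pair of (2). The iterates $z^0(t)$ and $z^1(t)$ have the same limit as $\hat z(t)$, and $v(t)\to v^*$.*

*If the $f_k$ are piecewise linear-quadratic, as they are in (1), all these sequences converge at a rate $O(\varrho^t)$ for some problem-dependent $\varrho<1$.*

*Proof:* *Step 1: an energy function.* Define

$$U=\sum_i\frac{\tilde\lambda_i^2}{2\alpha_i}+\sum_{k\in\mathcal K}\Big[\frac{V_kw_k^2}{2\beta_k}+w_k\sum_ia_{ik}M_{ik}\tilde\lambda_i\Big].$$

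We show that $U$ is positive definite. By minimizing over $w$, it suffices to prove for $\tilde\lambda\ne0$ that

$$\sum_{k\in\mathcal K}\frac{\beta_k}{V_k}\Big(\sum_ia_{ik}|M_{ik}\tilde\lambda_i|\Big)^2<\sum_i\frac{\tilde\lambda_i^2}{\alpha_i}.$$

For this step only, take $\xi_i=|\tilde\lambda_i|/\sqrt{\sigma_i}$. Since $\beta_kT_{ik}<1$, we have $\beta_ka_{ik}^2\le T_{ik}\le\gamma_{ik}/\sigma_i$. By Cauchy–Schwarz the left side is at most $\sum_kS_k\Gamma_k/V_k$. This is at most $W(\xi)$ because $\delta_k\le\frac12$. Now apply (10).

*Step 2: dissipation.* Lemmas 2–5 together give

$$U(t_1)+\sum_i\frac{\sigma_i\xi_i^2}{\alpha_i}\lesssim-\frac{R_0^2}\theta+R_0\Gamma_0+\sum_{k\in\mathcal K}\Big[-V_k\delta_kR_k^2+R_k(\varepsilon_k+\beta_k\Gamma_k)+\frac1{V_k}\Big(\frac{2h_k+1}4S_k^2-\frac{\varepsilon_k^2}2+S_k\Gamma_k\Big)\Big].$$

Set aside a fraction $\kappa\in(0,1)$ of the negative terms in $R_0^2$ and $R_k^2$, and maximize the rest over $R_0$ and $R_k$. The function

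$$\varepsilon\mapsto\frac{(\varepsilon+\beta_k\Gamma_k)^2}{4(1-\kappa)\delta_k}-\frac{\varepsilon^2}2$$

is nondecreasing for $\varepsilon\ge0$, so we may replace $\varepsilon_k$ by $S_k$. The result is (4), with $\theta/(1-\kappa)$ in place of $\theta$ and $(1-\kappa)\delta_k$ in place of $\delta_k$. By compactness, (10) holds for this modified form with a uniform margin on unit vectors when $\kappa$ is small.

Let $e(t)=\|\Delta\lambda(t)\|^2+\|r(t)\|^2+\tilde v(t)^2$. With Step 1 we obtain

$$\|(\tilde\lambda(t_1),w(t_1))\|^2+\sum_te(t)\le C\big(D(t_0)^2+\rho(t_1)D(t_1)\big), \tag{11}$$

with the same $C$ for every optimal pair.

*Step 3: convergence.* The $Z_k$ are compact, so $z^0,z^1,\hat z,v$ and $\ell$ are bounded. Since $|\Delta\lambda_i|\le\alpha_i|\ell_i|$, so is $\rho$. For fixed $t_0$, the right side of (11) thus grows at most linearly in $\|(\tilde\lambda(t_1),w(t_1))\|$. It follows that $D$ is bounded and $e$ is summable. By (5), $\rho(t)\to0$.

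Let $\Theta(\hat z,\lambda)$ be the displacement produced by one *delay-free* slot, with $v$ computed from $\lambda$. This map is continuous. The equation $\Theta=0$ says that each variable minimizes its term of the Lagrangian and that $\lambda_i=[\lambda_i+\alpha_i\ell_i]^+$. Its solutions are therefore exactly the optimal pairs.

All updates are Lipschitz, and delayed arguments differ from current ones by $O(\rho(t))$. Hence

$$\|\Theta(\hat z(t),\lambda(t))\|=O(\rho(t)), \tag{12}$$

and every cluster point of $(\hat z,\lambda)$ is an optimal pair. Take one as the reference in (11). Letting $t_1\to\infty$ gives

$$\limsup_{t\to\infty}\|(\tilde\lambda(t),w(t))\|^2\le CD(t_0)^2.$$

The right side tends to zero along a subsequence of $t_0$. Thus $(\hat z,\lambda)$ converges. The other limits follow from $\rho\to0$.

*Step 4: rate.* For piecewise linear-quadratic costs, $\Theta$ is piecewise affine with finitely many pieces. For such a map, Robinson's theorem [16, Prop. 1] gives a constant $C$ with

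$$\operatorname{dist}(p,\Theta^{-1}(0))\le C\|\Theta(p)\|$$

whenever $\|\Theta(p)\|$ is small enough.

For large $t_0$, take as reference the optimal pair nearest to $(\hat z(t_0),\lambda(t_0))$. Then $D(t_0)=O(\rho(t_0))$ by (12). Let $N(t)=\sum_{t'\ge t}e(t')$. Letting $t_1\to\infty$ in (11) and then using (5), we get

$$N(t_0+2L)\le N(t_0)\le C'\rho(t_0)^2\le C''\big(N(t_0-2L)-N(t_0+2L)\big).$$

So $N$ shrinks by the factor $C''/(1+C'')$ every $4L$ slots. The increments of $(\hat z,\lambda)$ and the quantity $\rho$ therefore decay geometrically, which proves the rate. ■

To compare with [1], let $\mathsf m(X)$ be the largest row sum of a nonnegative matrix $X$ times its largest column sum. Let $V_p$ and $V_x$ be the smallest proximal weights of the powers and of the rates. The hypothesis of [1, Prop. 6] is

$$\frac1{\alpha_i}\ge\frac{2\mathsf m(\mathbf G)}{V_x}\ \text{ for cliques},\qquad\frac1{\alpha_i}\ge\frac{\mathsf m(\mathbf Q)}{V_p}+\frac{2\mathsf m(\mathbf E)}{V_x}+\theta\,\mathsf m(\mathbf j)\ \text{ for nodes}. \tag{13}$$

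**Corollary 7** *Without delays, the algorithm converges linearly on every feasible problem (1) for which*

$$\frac\theta2S_0^2+\sum_{k\in\mathcal K}\frac{S_k^2}{V_k}<\sum_i\frac{\xi_i^2}{\alpha_i}\qquad\text{for all nonzero }\xi\ge0.$$

*This condition is strictly weaker than (13).*

*Proof:* It is (10) with $\sigma_i=h_k=\frac12$. Split $\xi$ into its node part $\xi'$ and its clique part $\xi''$. Use $\|X\|^2\le\mathsf m(X)$ and

$$\|\mathbf E^T\xi'+\mathbf G^T\xi''\|^2\le2\|\mathbf E^T\xi'\|^2+2\|\mathbf G^T\xi''\|^2.$$

Then (13) implies the condition. The inequality is strict when $\xi'\ne0$, because only half of the $\theta$ term is needed. It is strict when $\xi'=0$, because the factor 2 is not needed. By compactness it persists for price steps somewhat larger than those allowed by (13). ■

**Corollary 8** *Suppose that $T_{ik}=T_k$ on all edges, and put $\tau_k=T_k+\frac12$. Choose $\sigma\ge\frac12$, and let $\gamma_{i0}=T_{i0}+\sigma+\frac12$. The conclusions of Prop. 6 hold if $\beta_k\le1/(2T_k+2\sigma)$ for all $k$ and, for all $i$,*

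$$\frac1{\alpha_i}>\sum_{k\in\mathcal K}\frac{\tau_k}{V_k}\Big(1+\frac{\tau_k}\sigma\Big)|M_{ik}|\sum_{i'}|M_{i'k}|+\frac\theta{4\sigma}\gamma_{i0}|M_{i0}|\sum_{i'}\gamma_{i'0}|M_{i'0}|. \tag{14}$$

*Proof:* Take $\sigma_i=\sigma$ and $h_k=T_k+\sigma$. Then $\delta_k=\frac12$, $\Gamma_k=T_k(\sigma+T_k/2)S_k$ and $\beta_k\Gamma_k\le T_kS_k/2$. The bracket in (4) is at most

$$\big(\sigma\tau_k+\tfrac14+T_k+\tfrac58T_k^2\big)S_k^2\le(\sigma\tau_k+\tau_k^2)S_k^2.$$

As in diagonal preconditioning [17], use $S_k^2\le(\sum_{i'}|M_{i'k}|)\sum_i|M_{ik}|\xi_i^2$, and bound $\Gamma_0^2$ in the same way. Then (14) implies (10). ■

Once $\sigma$ is agreed, a resource can check (14) from one number per adjacent control and one from the sink. The corollary also covers delays that vary within known bounds, provided that messages are time-stamped. Each receiver holds a message until it reaches a fixed age, and these ages are chosen to make $T_{ik}$ independent of $i$.

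## IV. Instability Results

Throughout this section, fix $\mathcal G$, the delays, the parameters $\beta_k,V_k,\theta$, and a bound $\bar M>0$. We call price steps $\alpha_i>0$ *safe* if the algorithm converges from every initial state on every feasible problem (2) with all $|M_{ik}|\le\bar M$. Without delays, (13) is a rule of this type for the problems (1), since it needs only upper bounds on the coefficients.

Our examples are supported on a subgraph of $\mathcal G$, with coefficient matrix $M$. All other coefficients, including those of the sink, are zero. Unused resources have $d_i=1$, and unused controls have $Z_k=\{0\}$. On the subgraph we take

$$Z_k=[0,2],\qquad d=M\mathbf 1,\qquad f_k(z)=-(M^T\mathbf 1)_k\,z+\tfrac\chi2(z-1)^2,\qquad\chi\ge0. \tag{15}$$

Then $(\mathbf 1,\mathbf 1)$ is an optimal pair. No bound is active near it, so the deviations obey a linear recursion there.

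For $\chi=0$, substitute deviations proportional to $e^{st}$, with $s\ne0$ small, and eliminate $\hat z$. A nonzero solution exists when

$$\det\begin{pmatrix}\operatorname{diag}\Omega_i&-M_a\\ M_b^T&\operatorname{diag}\Omega_k\end{pmatrix}=0,\qquad\Omega_i=\frac{e^s-1}{\alpha_i},\quad\Omega_k=\frac{V_k(e^s-1)}{(1+\beta_k)e^s-1}. \tag{16}$$

Here $M_a$ and $M_b$ have entries $M_{ik}e^{-a_{ik}s}$ and $M_{ik}e^{-b_{ik}s}$. For any resource $i$ and control $k$,

$$\Omega_i\Omega_k=\frac{V_ks^2}{\alpha_i\beta_k}\Big(1-\frac s{\beta_k}+O(s^2)\Big). \tag{17}$$

**Lemma 9** *Suppose that $\beta_kH_k>1$ for some control, or that $\beta_kT_{ik}=1$ on some edge. For any price steps there is a square nonsingular $M$, supported on a path or cycle of $\mathcal G$ and with $|M_{ik}|\le\bar M$, such that (16) has a root with $\operatorname{Re}s>0$.*

*Proof:* Consider a path or cycle with $n$ resources and $n$ controls, and expand the determinant over permutations. Those with no fixed point contribute $\det M_a\det M_b$. The others correspond to matchings $\mathcal M$ that are not perfect. Thus (16) becomes

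$$\det M_a\det M_b+s^2c(s)=0,\qquad s^2c(s)=\sum_{\mathcal M}\ \prod_{ik\in\mathcal M}M_{ik}^2e^{-T_{ik}s}\prod_{o\text{ uncovered}}\Omega_o.$$

The function $c$ is analytic near $0$, real for real $s$, and polynomial in the coefficients. Only matchings with $n-1$ edges contribute to $c(0)$ and $c'(0)$. Number the edges consecutively.

*Case 1: $1/\beta_k<H_k<\infty$.* By Lemma 1, some simple path from $k$ to a resource $i$ has alternating sum $H_k$. Give its odd edges the coefficient $\epsilon>0$ and its even edges the coefficient $\bar M$. Then $M$ is nonsingular. If $T_{\rm odd}$ is the total round-trip delay of the odd edges, the equation reads

$$s^2\Psi_\epsilon(s)=-\epsilon^{2n},\qquad\Psi_\epsilon(s)=e^{sT_{\rm odd}}c(s).$$

At $\epsilon=0$, the only surviving matching with $n-1$ edges consists of the even edges. It leaves $i$ and $k$ uncovered. By (17),

$$\Psi_0(0)>0,\qquad\Psi_0'(0)/\Psi_0(0)=H_k-1/\beta_k>0.$$

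Hence the real number $\psi=\Psi_\epsilon'(0)/\Psi_\epsilon(0)$ stays above a positive constant for small $\epsilon$. The map

$$s\mapsto s\sqrt{\Psi_\epsilon(s)/\Psi_\epsilon(0)}=s+\tfrac\psi2s^2+O(s^3)$$

is invertible near $0$, uniformly in $\epsilon$. Set it equal to $\mathrm i\omega$, where $\omega=\epsilon^n/\sqrt{\Psi_\epsilon(0)}$. This gives the root $s=\mathrm i\omega+\frac\psi2\omega^2+O(\omega^3)$, whose real part is positive for small $\epsilon$.

*Case 2: $\beta_kT=1$, where $T=T_{ik}$.* Use this single edge with coefficient $\epsilon$. Now $\Psi$ does not depend on $\epsilon$, and

$$\frac{\Psi(s)}{\Psi(0)}=\frac{4\sinh^2(s/2)}{s^2}\cdot\frac{e^{sT}}{1+T(1-e^{-s})}=1+c_2s^2-c_3s^3+O(s^4),$$

with $c_2$ real and $c_3=T(T+1)(2T+1)/6$. The same inversion gives a root with $\operatorname{Re}s=\frac{c_3}2\omega^4+O(\omega^5)>0$.

*Case 3: $H_k=\infty$.* By Lemma 1, some simple cycle has a nonzero alternating sum. Give its odd edges a coefficient $\mu\in(0,\bar M/2]$ and its even edges the coefficient $\mu e^{-\epsilon/n}$, with $\epsilon\neq0$ small. If $n$ is odd, reverse the sign of one coefficient. The two perfect matchings then enter $\det M$ with opposite signs, and $\det M=\pm\mu^n(1-e^{-\epsilon})\ne0$.

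Let $A$ and $B$ be the odd-minus-even sums of the forward and of the backward delays. Then $A+B\ne0$. With a common sign,

$$\det M_a=\pm\mu^n\big(\epsilon-As+O(\epsilon^2+|s|^2)\big),\qquad\det M_b=\pm\mu^n\big(\epsilon-Bs+O(\epsilon^2+|s|^2)\big).$$

At $\epsilon=0$ we have $c(0)=c_1\mu^{2n-2}$, where $c_1>0$ does not depend on $\mu$. Put $s=\epsilon u$ and divide the equation by $\mu^{2n}\epsilon^2$. As $\epsilon\to0$, its left side converges locally uniformly to

$$(1-Au)(1-Bu)+c_1\mu^{-2}u^2.$$

Fix $\mu$ so that the leading coefficient is nonzero. The roots then have a nonzero real sum, so some root $u_0$ has $\operatorname{Re}u_0\ne0$. By Hurwitz's theorem, (16) has a root $s=\epsilon(u_0+o(1))$. Give $\epsilon$ the sign of $\operatorname{Re}u_0$. ■

Lemma 9 makes the optimum unstable for linear costs. The next lemma produces a run that provably does not converge.

**Lemma 10** *For the matrix of Lemma 9 there is $\chi>0$ such that the algorithm has a nonconvergent run on (15).*

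*Proof:* Write the linear recursion on the subgraph as a first-order system whose state includes the delayed values. Its matrix is continuous in $\chi$, and its spectral radius exceeds 1 at $\chi=0$. The number 1 is never an eigenvalue. Indeed, a constant deviation satisfies $Mw=0$ and $\chi w+M^T\tilde\lambda=0$, so it vanishes.

As $\chi\to\infty$, the matrix tends to one whose eigenvalues lie among $1$, $1-\beta_k$ and $0$. Consider an eigenvalue $\zeta\to1$. Its mode has $w=O(\|\tilde q\|/\chi)$ and $y_k=-(1+o(1))\tilde q_k/\chi$. Hence $\tilde\lambda\ne0$, and A.2 gives

$$\chi(1-\zeta)\tilde\lambda=\big(\operatorname{diag}(\alpha_i)MM^T+o(1)\big)\tilde\lambda.$$

The eigenvalues of $\operatorname{diag}(\alpha_i)MM^T$ are real and positive. So the spectral radius is below 1 for large $\chi$.

At some intermediate $\chi$ there is therefore an eigenvalue $\zeta\ne1$ with $|\zeta|=1$. A small nonzero real solution in this mode stays in the region where the recursion is linear, and it does not converge. ■

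**Proposition 11** *For the problem class (2), the following hold.*

1) *If $\beta_kH_k<1$ for all $k$, then all sufficiently small price steps are safe.*
2) *If $\beta_kH_k>1$ for some $k$, or $\beta_kT_{ik}=1$ on some edge, then no price steps are safe.*

*In particular, when $T_{ik}=T_k$ on all edges, safe price steps exist if and only if $\beta_kT_k<1$ for all $k$.*

*Proof:* In 1), fix a solution of (3). Then $W(\xi)\le C\|\xi\|^2$ uniformly over $|M_{ik}|\le\bar M$, so (10) holds for small $\alpha_i$. Part 2) follows from Lemmas 9 and 10. The last statement follows from $H_k=T_k$. ■

The examples have nonnegative coefficients, except on cycles whose length is not divisible by 4. In particular, the two-route example of Sec. II-C has no safe price steps even for nonnegative coefficients. Safe steps reappear if the shorter round trip of the delayed route is *lengthened* to match its longer one, $T$, and that route uses $\beta<1/T$. Part 2) also rules out $\beta_k=1$ as soon as control $k$ has any delay.

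Finally we show that both delay terms in (14), of orders $T$ and $T^2/\sigma$, are needed.

**Proposition 12** *Consider (15) with $\chi=0$ and one resource. Let all controls have the same coefficient $M$ and the same weight $V$, and put $g=\alpha M^2/V$.*

1) *For one control with round-trip time $T\ge1$ and $\beta T<1$, there is a nonconvergent run for some $g<\pi/(2T+1)$.*
2) *For two controls with $T_1=0$, $T_2=T\ge1$ and $\beta_k=1/(2T_k+2\sigma)$, where $\frac12\le\sigma\le T$, there is a nonconvergent run for some $g\le4\pi^2\sigma/T^2$.*

*Proof:* The substitution that gave (16) shows that an undamped mode of frequency $\omega\in(0,\pi]$ exists if

$$4\sin^2(\omega/2)=g\sum_ke^{-\mathrm i\omega T_k}\big(1+\beta_k-e^{-\mathrm i\omega}\big). \tag{18}$$

A small real solution in such a mode is a nonconvergent run.

In 1), the function $\arg(1+\beta-e^{-\mathrm i\omega})-\omega T$ is positive for small $\omega>0$. It is negative at $\omega=\pi/(2T+1)$, since the argument is less than $(\pi-\omega)/2$. At a zero in between, (18) holds with

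$$g=\frac{4\sin^2(\omega/2)}{|1+\beta-e^{-\mathrm i\omega}|}<2\sin(\omega/2)<\frac\pi{2T+1}.$$

In 2), take $\omega=\pi/T$. The right side of (18) is $g(\beta_1-\beta_2)$, and $\beta_1-\beta_2\ge1/(4\sigma)$. So (18) holds for some $g\le4\pi^2\sigma/T^2$. ■

In the first example, (14) certifies $g<1/(\tau(1+\tau/\sigma))$, where $\tau=T+\frac12$. This is within a factor $\pi$ of a failing gain whenever $\sigma\ge\tau$. In the second, (14) certifies $g\le\sigma/(5T^2)$, which is within an absolute constant of a failing gain.

## V. Conclusion

Under fixed heterogeneous delays, the quality-lifetime algorithm of [1] converges globally and linearly on feasible problems (1) when $\beta_kH_k<1$ for every control and the price steps satisfy (10). For the class (2), no guarantee based only on coefficient bounds is possible once some $\beta_kH_k>1$. When each control has a single round-trip time, the resulting criterion is necessary and sufficient.

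We have not settled the boundary $\beta_kH_k=1$ when no single edge attains $H_k$. Nor have we determined the best constants in (10), or whether the converse holds with nonnegative coefficients on cycles whose length is not divisible by 4. The converse also does not exclude step sizes tuned to one particular coefficient matrix.
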